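# Heritability estimation of diseases with rare variants: the sample size required in case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The available guarantees for estimating the heritability of a disease on the liability scale concern common variants with small effects. We study this problem for arbitrary allele frequencies. We work in the liability threshold model with $N$ independent variants in Hardy–Weinberg equilibrium, bounded per-allele effects, bounded genetic variance, a Gaussian environment and a known prevalence. Our main result is that, when the allele frequencies are known, a case-control study of $n$ individuals allows uniformly consistent estimation if and only if $N\le n^{1+o(1)}$. For a quantitative trait, $N=o(n^2)$ suffices. Our estimator uses only genotype counts, whereas the impossibility holds even with individual data. When $n/N$ has a positive finite limit, the estimator remains consistent with unknown frequencies, but no estimator has a uniform polynomial rate. Finally, with known frequencies and a vanishing contribution of each single variant, $N=o(n^2)$ becomes sufficient again if one observes an independent Gaussian risk factor whose unknown effect is bounded away from zero and infinity.

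## 1 Introduction

Common genetic variants explain only part of the heritability that family studies attribute to complex diseases. Rare variants of large effect are a leading candidate for the remainder (Zuk et al., 2014), and sequencing studies now observe them in large numbers. This raises the question of whether a case-control study can measure their contribution, and with how many individuals.

For quantitative traits, the situation is well understood. With $N$ variants whose covariance is known, moment estimators are consistent once the sample size $n$ is much larger than $\sqrt N$ (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). We check in Proposition 1 that rare variants do not change this.

For diseases, heritability is defined through an unobserved liability (Falconer, 1965). Lee et al. (2011) converted a linear estimate to this scale. Golan et al. (2014) accounted for the oversampling of cases with a moment method, called PCGC, and Weissbrod et al. (2019) developed approximate likelihoods. Bonnet (2016) proved that PCGC is consistent when $n/N\to a\in(0,\infty)$, for Gaussian effects and genotype variances bounded away from zero.

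Related results exist for binary regression. Kong and Valiant (2018) reach the sample size $\sqrt N$ with isotropic Gaussian covariates. Chen et al. (2024) obtain the rate $n^{-1/2}$ when $n\asymp N$, for Gaussian covariates, or for uniformly sub-Gaussian covariates and delocalized coefficients. All these assumptions exclude rare variants of large effect. Mukherjee et al. (2015) do treat rare variants and find a difference between binary and Gaussian responses, but for testing a global null hypothesis.

In this paper we allow any allele frequencies and any bounded per-allele effects with bounded genetic variance. We keep independent variants, a Gaussian environment and a known prevalence, and we assume Hardy–Weinberg equilibrium. We prove the following.

- With known frequencies, uniformly consistent estimation is possible if and only if $N\le n^{1+o(1)}$. Observing a disease status instead of the liability thus raises the required sample size from about $\sqrt N$ to nearly $N$.
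- When $n/N\to a$, our estimator is uniformly consistent even with unknown frequencies, but the minimax risk decreases more slowly than any power of $n$.
- With known frequencies and vanishing individual contributions, one observed Gaussian risk factor, with an effect bounded away from zero and infinity, makes $N=o(n^2)$ sufficient again.

Several of our tools are borrowed. Polynomial approximation and matched priors come from the estimation of functionals (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016), and estimation by moment matching from Han et al. (2018). Recovering a threshold function from its marginal correlations is the problem of Chow (1961); see De et al. (2014). The use of a continuous covariate is in the spirit of Lewbel (2000).

Two difficulties are specific to our setting. First, the law of the liability is not Gaussian and depends on all the unknown effects, so heritability is not a sum of known functions of the marginal risks. Second, an individual who carries several variants reveals nonlinear functionals of the effect distribution, so matching moments does not give a lower bound.

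Section 2 sets out the model and Section 3 the estimator, whose risk is bounded in Section 4. Section 5 gives the lower bound and the characterization of consistency, and Section 6 treats the additional risk factor. Section 7 is a discussion and Section 8 contains the proofs.

## 2 Model and definitions

### 2.1 Liability model

We fix a prevalence $K\in(0,1/2]$, a proportion of cases $P\in(0,1)$ and bounds $B,V>0$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on these four numbers. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function.

The genotype at locus $k\le N$ is $A_k=X_k+X_{N+k}$, where $X_1,\dots,X_{2N}$ are independent Bernoulli variables. Both alleles at locus $k$ have frequency $p_k=p_{N+k}\in(0,1/2]$ and effect $u_k=u_{N+k}$, and $q_k=1-p_k$. Sums over $k$ run from $1$ to $N$ unless indicated. The liability and the disease status are
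$$
l=g+e,\qquad g=\sum_{k\le 2N}u_k(X_k-p_k),\qquad Y=\mathbf 1_{\{l>t\}},
$$
where $e\sim\mathcal N(0,1)$ is independent of the genotypes and $t$ is determined by $\mathbb P(Y=1)=K$. The heritability is
$$
\eta^\star=\frac{v}{1+v},\qquad v=v(p,u)=\sum_k2p_kq_ku_k^2 .
$$
The effects are deterministic. For $0\le\lambda\le n/2$, set
$$
\Theta(\lambda)=\{(p,u):\ \max_k|u_k|\le B,\ v\le V,\ \min_k np_k\ge\lambda\},\qquad \Theta=\Theta(0).
$$

### 2.2 Case-control study

We observe the genotypes of $\lfloor nP\rfloor$ cases and $n-\lfloor nP\rfloor$ controls, drawn independently from the population given their status. The minimax risk is
$$
R_n(\lambda)=\inf_{\hat\eta}\sup_{(p,u)\in\Theta(\lambda)}\mathbb E|\hat\eta-\eta^\star| ,
$$
where $\hat\eta$ may be randomized and may use $p$ and all individual genotypes.

Let $\alpha_k=\mathbb P(Y=1\mid X_k=1)-K$ be the excess risk attached to allele $k$, so that $\mathrm{Cov}(Y,X_k)=p_k\alpha_k$. Chebyshev's inequality gives $|t|\le\sqrt{(1+V)/K}$ and $\mathbb P(|g|\le\sqrt{2V})\ge1/2$. The latter also holds with one term removed from $g$. Hence there is a constant $\pi_0>0$ such that $\mathbb P(Y=y\mid X_k=x)\ge\pi_0$ for all $x,y,k$. In particular, $\alpha_k$ and $0$ belong to
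$$I=[\pi_0-K,\,1-\pi_0-K].$$

Let $f_k=(f_{1k},f_{0k})$ be the frequencies of allele $k$ in cases and in controls. Then $p_k=p(f_k)$ and $\alpha_k=\alpha(f_k)$, where
$$
p(f)=Kf_1+(1-K)f_0,\qquad \alpha(f)=\frac{K(1-K)(f_1-f_0)}{p(f)} .
$$

## 3 Heritability estimator

### 3.1 Method of Golan et al. (2014)

Let $Z_k=(A_k-2p_k)/\sqrt{2p_kq_k}$ and $t_0=\Phi^{-1}(1-K)$. The moment equation of PCGC amounts to approximating $\eta^\star$ by $\Lambda/\phi(t_0)^2$, where
$$
\Lambda=\sum_k\mathrm{Cov}(Y,Z_k)^2=\sum_k2p_k\alpha_k^2/q_k .
$$
This approximation fails for rare variants. If all effects equal $u\ne0$ while the frequencies and $v$ tend to zero, then
$$
\frac{\Lambda/\phi(t_0)^2}{\eta^\star}\longrightarrow\left(\frac{\Phi(u-t_0)-K}{u\,\phi(t_0)}\right)^2 ,
$$
which exceeds $9$ for $K=0.01$ and $u=1$. The next proposition, proved in the Appendix, shows that the difficulty does not lie in estimating $\Lambda$, and that it is absent for quantitative traits.

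**Proposition 1.** *Suppose that $p$ is known. Uniformly over $\Theta$, an error $O_P(n^{-1/2}+\sqrt N/n)$ can be achieved*

*(i) for $\Lambda$, from the case-control study;*

*(ii) for $\eta^\star$, from $n$ random individuals whose liabilities are observed up to a common unknown scale.*

### 3.2 Our method

We estimate a transform of the pairs $(p_k,\alpha_k)$, find an array that reproduces it, and convert this array into effects. The constants $\rho>1$, $C_0$, $C_1$ and $c_0$ below depend only on $(K,P,B,V)$ and are chosen in the proofs.

Let $\mathcal E_1$ and $\mathcal E_2$ be the Bernstein ellipses of parameter $\rho$ around $[0,1/2]$ and $I$. These are the images of $\{|z|=\rho\}$ under $z\mapsto(z+1/z)/2$, rescaled from $[-1,1]$ to each interval. For $(z,w)\in\mathcal E_1\times\mathcal E_2$, define
$$
S_{p,\alpha}(z,w)=\sum_k\frac{p_k\alpha_k^2}{(z-p_k)(w-\alpha_k)}=\sum_kG(f_k),\qquad G(f)=\frac{p(f)\alpha(f)^2}{(z-p(f))(w-\alpha(f))}.
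$$
We write $\|\cdot\|$ for the $L^1$ norm on $\mathcal E_1\times\mathcal E_2$.

For each individual and locus, keep one of the two alleles at random. Split the study into a pilot sample and a main sample, each with $m$ cases and $m$ controls, where $m\asymp n$ is as large as possible. The pilot gives empirical frequencies $\tilde f_k$. Set
$$
\tilde p_k=p(\tilde f_k),\qquad \bar p=C_0\frac{\log n}{n},\qquad\mathcal A=\{k:\tilde p_k\ge\bar p\},\qquad \tilde\alpha_k=\alpha(\tilde f_k)\ \ (k\in\mathcal A).
$$

**Step 1: estimating the transform.** Fix an integer $d\ge1$. Let $T_d$ be the Chebyshev polynomial rescaled to $I$, and let
$$U_d(x)=\frac{1-T_d(x)/T_d(w)}{w-x}.$$
We approximate $G$ by a polynomial $Q_k(f)$ as follows.

- If $k\in\mathcal A$, then $Q_k$ is the Taylor polynomial of $G$ at $\tilde f_k$ of total degree $\lceil3\log n\rceil$.
- If $k\notin\mathcal A$ and the frequencies are known, fix a cutoff $\ell>0$. Take $Q_k=0$ if $np_k<\ell$. Otherwise take $Q_k=p_kx^2U_d(x)/(z-p_k)$ with $x=K(1-K)(f_1-f_0)/p_k$.
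- If $k\notin\mathcal A$ and the frequencies are unknown, take $Q_k=p(f)x^2U_d(x)/z$ with $x=\alpha(f)\{1-\mathcal F(p(f))\}$. Here $\mathcal F$ is the polynomial defined by $\mathcal F(2\bar p\sin^2\vartheta)=\{\sin(L\vartheta)/(L\sin\vartheta)\}^2$, with $L=\lfloor c_0\log n/d\rfloor$. Since $\mathcal F(0)=1$, $x$ is a polynomial in $f$.

Let $\hat Q_k$ be the unbiased estimator of $Q_k(f_k)$ from the main sample. It replaces $f_y^r$ by $(n_{yk})_r/(m)_r$, where $n_{yk}$ is the allele count in group $y$ and $(m)_r$ is a falling factorial. Set $\hat S=\sum_k\hat Q_k$.

**Step 2: matching.** Write $x^{[2]}=x|x|$. Let $(\hat p,\hat\alpha)$ minimize, to within $1/n$,
$$
\mathcal D(p',\alpha')=\|S_{p',\alpha'}-\hat S\|+\max_{k\in\mathcal A}\Big(\tilde p_k\big|\alpha_k'^{[2]}-\tilde\alpha_k^{[2]}\big|+\big|p_k'\alpha_k'^2-\tilde p_k\tilde\alpha_k^2\big|\Big).
$$
The minimization is over $(p',\alpha')\in(0,1/2]^N\times I^N$ subject to $\sum_kp_k'\alpha_k'^2\le V$, to $p_k'\in[\tilde p_k/2,2\tilde p_k]$ for $k\in\mathcal A$, and to $p'_k\le2\bar p$ for $k\notin\mathcal A$.

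**Step 3: returning to the liability scale.** Given $(p',\alpha')$, let $g_{u'}=\sum_{k\le2N}u_k'(X_k'-p_k')$, where the $X'_k$ are independent with frequencies $p'_k$. Minimize the convex function
$$
\mathcal L(u',s)=\mathbb E\int_{-\infty}^{g_{u'}-s}\Phi(x)\,dx+Ks-2\sum_kp_k'\alpha_k'u_k'
$$
over the convex set $\mathcal C=\{\max_k|u_k'|\le C_1,\ |s|\le C_1,\ v(p',u')\le C_1\}$. Call the minimizer $(\hat u,\hat s)$ and put $\hat v(p',\alpha')=v(p',\hat u)$.

The estimator is $\hat\eta=\hat v/(1+\hat v)$ with $\hat v=\hat v(\hat p,\hat\alpha)$. If some step is undefined, we set $\hat\eta=0$.

## 4 Consistency of the heritability estimator

**Theorem 1.** *Let $N\le n^2$, let $n$ be large enough and let $(p,u)\in\Theta$.*

*(i) With known frequencies, $\ell>0$ and $1\le d\le\log n$,*
$$
\mathbb E|\hat\eta-\eta^\star|\le C\Big[\frac1{\sqrt n}+\frac{\sqrt N}{n}\Big(1\vee\frac{Cd}{\ell}\Big)^d+\rho^{-d}+\sum_{k:\,np_k<\ell}p_k\Big].
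$$

*(ii) With unknown frequencies and $1\le d\le\sqrt{\log n}$,*
$$
\mathbb E|\hat\eta-\eta^\star|\le C\Big[\frac1{\sqrt n}+\frac{\sqrt N}{n^{3/4}}+\rho^{-d}+\frac{d^2N}{n\log n}\Big].
$$
*In particular, $\hat\eta$ is uniformly consistent if $N=o(n\log n)$ and $d\to\infty$ slowly enough.*

*(iii) If $\min_knp_k\ge2C_0\log n$, both versions have risk at most $C(n^{-1/2}+\sqrt N/n)$.*

We derive Theorem 1 from three lemmas, proved in Sections 8.2 to 8.4. The first is deterministic. It shows that $v$ is a Lipschitz function of the matched quantities, although the individual effects are not determined by them.

**Lemma 1.** *Let $(p,u)\in\Theta$, and let $(p',\alpha')\in(0,1/2]^N\times I^N$ satisfy $\sum_kp_k'\alpha_k'^2\le V$. Put $a_k=|\alpha_k|+|\alpha_k'|$. Suppose that $\|S_{p',\alpha'}-S_{p,\alpha}\|\le\delta$, and that each $k$ satisfies one of the following conditions:*

*(A) $p_k'/p_k\in[1/4,4]$ and $a_k^2|p_k'-p_k|+p_ka_k|\alpha_k'-\alpha_k|\le\delta$;*

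*(B) $p_k\vee p_k'\le\delta$.*

*Then $|\hat v(p',\alpha')-v|\le C\delta$.*

**Lemma 2.** *Conditionally on the pilot, $\mathrm{Var}(\hat S)\le C\sum_k\mathrm{Var}(\hat Q_k)$. Moreover, let $Q_k$ have degree at most $D\le m/2$, and suppose that $|Q_k|\le M\sigma$ on the complex bidisc of centre $f_k$ and radius $\varrho\sigma$, where $\sigma\ge p_k/2$. Then, with $C$ depending also on $\varrho$,*
$$
\mathrm{Var}(\hat Q_k)\le C\frac{p_k|\nabla Q_k(f_k)|^2}{n}+C\frac{M^2}{n^2}\Big(1\vee\frac{CD}{n\sigma}\Big)^D .
$$

**Lemma 3.** *There is an event $E_n$ with $\mathbb P(E_n^c)\le4n^{-2}$ on which $(p,\alpha)$ satisfies the constraints of Step 2, and $\tilde p_k/p_k\in[3/4,5/4]$ for $k\in\mathcal A$. In each case of Theorem 1, $\mathbb E[\mathcal D(p,\alpha)\mathbf 1_{E_n}]$ satisfies the stated bound.*

*Proof of Theorem 1.* Work on $E_n$ and put $\delta_0=2\mathcal D(p,\alpha)+1/n$. The triangle inequality gives $\|S_{\hat p,\hat\alpha}-S_{p,\alpha}\|\le\delta_0$ and, for $k\in\mathcal A$,
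$$
\tilde p_k|\hat\alpha_k^{[2]}-\alpha_k^{[2]}|+|\hat p_k\hat\alpha_k^2-p_k\alpha_k^2|\le\delta_0 .
$$
Since $|x^{[2]}-y^{[2]}|\ge\frac12(|x|+|y|)|x-y|$, we obtain $p_ka_k|\hat\alpha_k-\alpha_k|\le C\delta_0$, and then $a_k^2|\hat p_k-p_k|\le C\delta_0$. For $k\notin\mathcal A$, both frequencies are at most $2\bar p$. Lemma 1 therefore applies with $\delta=C(\delta_0+\bar p)$, and Lemma 3 concludes the proof. ∎

## 5 The required sample size

**Theorem 2.** *Fix $\gamma>0$ and let $\lambda\le n^{-\gamma}$.*

*(i) If $N\ge n^{1+\gamma}$, then $\liminf R_n(\lambda)>0$.*

*(ii) If $\liminf N/n>0$, then $n^\delta R_n(\lambda)\to\infty$ for every $\delta>0$.*

*Both statements remain true if one knows that all effects are nonnegative and that $\max_kp_ku_k^2\le B^2/n$.*

Together, Theorems 1 and 2 give our main result.

**Corollary 1.**

1. *$R_n(0)\to0$ if and only if $\limsup\log N/\log n\le1$.*
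2. *Suppose that $\limsup \log N/\log n<2$. Then $R_n(\lambda)\to0$ if and only if $\max(\lambda,n/N)\ge n^{-o(1)}$.*
3. *If $N=\lceil n^{1+\gamma}\rceil$ with $0<\gamma<1/10$ fixed, then $0<\liminf R_n(0)\le\limsup R_n(0)\le Ce^{-c/\gamma}$.*
4. *If $n/N\to a\in(0,\infty)$, then $n^{-o(1)}\le R_n(0)\le Ce^{-c\sqrt{\log n}}$ for large $n$.*

*Proof.* All lower bounds follow from Theorem 2, applied along subsequences.

Suppose that $N\le n^{1+\gamma}$ with $(\log n)^{-1/2}\le\gamma\le1/10$. In Theorem 1(i), take $\ell=n^{-2\gamma}$ and $d=\lfloor1/(10\gamma)\rfloor$. The second term is at most $n^{-1/4+o(1)}$, and the last is at most $n^{-\gamma}\le e^{-1/\gamma}$. Hence $R_n(0)\le Ce^{-c/\gamma}$, which gives the upper bounds in 1, 3 and 4.

For 2, let $\max(\lambda,n/N)\ge n^{-\epsilon_n}$ with $\epsilon_n\to0$ and $\epsilon_n\log n\to\infty$. With $\ell=n^{-2\epsilon_n}$, the last term is at most $n^{-\epsilon_n}$. Thus $\limsup R_n(\lambda)\le C\rho^{-d}$ for every fixed $d$. ∎

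We now describe the priors used for Theorem 2. Fix $0<\epsilon<\min(\gamma/3,1/2)$. The first $M$ variants share a frequency $p$, and the others have frequency $1/2$ and no effect. With $\mu=2Mp$, the parameters in the two parts of the theorem are:

| | $p$ | $M$ | $\theta$ | $\sigma$ |
|---|---|---|---|---|
| (i) | $n^{-1-2\epsilon}$ | $\lfloor n^{1+3\epsilon}\rfloor$ | $1/\mu$ | $1$ |
| (ii) | $n^{-1-\epsilon}$ | $\lfloor n^{1-\epsilon}\rfloor$ | $1$ | $0$ |

Let $\mathcal M$ be the set of finitely supported nonnegative measures $\nu$ on $[0,B]$ with mass $|\nu|<\min(1,V/B^2)$. Write $\psi=\nu-|\nu|\delta_0$. Under the prior $\Pi_\nu$, the effects $u_1,\dots,u_M$ are independent with law $\delta_0+\theta\psi$.

Let $e^\psi=\sum_j\psi^{*j}/j!$ be the compound Poisson law, and define $\tau(\nu)$ by $\int\Phi(x-\tau(\nu))\,e^\psi(dx)=K$. Put $\Phi_1=\Phi$, $\Phi_0=1-\Phi$ and $F_y^\nu(x)=\int\Phi_y(x+x')\,e^{\sigma\psi}(dx')$. For a matrix $a\in\{0,1\}^{m\times s}$, labels $y\in\{0,1\}^m$ and an integer $r\ge0$, define
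$$
\mathcal T_{a,y,r}(\nu)=\frac{\partial^r}{\partial\tau^r}\int\prod_{i\le m}F^\nu_{y_i}\Big(\sum_{j\le s}a_{ij}x_j-\tau\Big)\,\psi^{\otimes s}(dx)\ \Big|_{\tau=\tau(\sigma\nu)} .
$$
These functionals describe what is seen in $m$ individuals who share $s$ variants according to the pattern $a$. The next two lemmas are proved in Sections 8.5 and 8.6.

**Lemma 4.** *For every $J$, there are $\nu_0,\nu_1\in\mathcal M$ with $\int x^2d\nu_0\ne\int x^2d\nu_1$ on which $\tau(\sigma\,\cdot)$ and all the $\mathcal T_{a,y,r}$ with $m,s,r\le J$ agree.*

**Lemma 5.** *Choose $J$ large enough in terms of $\epsilon$, and take $\nu_0,\nu_1$ from Lemma 4. Consider the genotypes and statuses of $n'=\lceil2n/K\rceil$ individuals drawn at random from the population. The total variation distance between their laws under $\Pi_{\nu_0}$ and $\Pi_{\nu_1}$ tends to $0$.*

*Proof of Theorem 2.* Under $\Pi_{\nu_h}$, $h\in\{0,1\}$, the variance $v$ has mean $(1-p)\mu\theta\int x^2d\nu_h$ and variance $O(\mu\theta p)$. Since $p=o(\mu\theta)$,
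$$
v=\mu\theta\Big(\int x^2d\nu_h+o_P(1)\Big).
$$
As $\mu\theta\le1$ for large $n$, the parameter belongs to $\Theta(\lambda)$ with probability tending to one.

With probability tending to one, the $n'$ individuals include $n$ cases and $n$ controls, from which a case-control study can be extracted. An estimator with risk $o(\mu\theta)$ would therefore distinguish the two priors, contradicting Lemma 5. The same argument applies along any subsequence, so $\liminf R_n(\lambda)/(\mu\theta)>0$.

In case (i), $\mu\theta=1$. In case (ii), $\mu\theta\asymp n^{-2\epsilon}$ and $\epsilon$ is arbitrarily small. Finally, the priors satisfy the two additional restrictions of the theorem. ∎

## 6 A continuous risk factor

Suppose now that $l=g+b\xi+e$, where $\xi\sim\mathcal N(0,1)$ is observed and independent of the genotypes and of $e$. The threshold still gives prevalence $K$, and $\eta^\star=v/(1+b^2+v)$.

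**Theorem 3.** *Let $0<b_0<b_1<\infty$, $w_n\to0$ and $N=o(n^2)$, and suppose that the frequencies are known. There is an estimator whose risk tends to zero uniformly over $b\in[b_0,b_1]$ and over $(p,u)\in\Theta$ with $\max_kp_ku_k^2\le w_n$.*

When $w_n\ge B^2/n$, this class of genetic architectures contains those used for Theorem 2. The gain therefore comes from the covariate, which reveals the shape of the liability distribution. The proof is in Section 8.7.

## 7 Discussion

For common variants with small effects, the liability scale is reached by multiplying a linear estimate by a constant. Corollary 1 and Proposition 1 show that this relation between binary and quantitative traits breaks down with rare variants, since the two problems then require sample sizes of different polynomial orders. The regime $n/N\to a$ of Bonnet (2016) lies at the limit of uniform consistency.

Some questions remain. We have not determined the exact rate in Corollary 1(4), and the positive constants in Theorem 2 are not explicit. For unknown frequencies we prove that $N=o(n\log n)$ is sufficient, but not that it is necessary. Step 2 is not a convex problem, and we make no claim on its computational cost or numerical performance. Our positive results do not cover linkage disequilibrium.

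## 8 Proofs

### 8.1 Properties of the liability distribution

For $(p,u)\in\Theta$, let $F(x)=\mathbb E\,\Phi(g+x-t)$, so that $F(0)=K$. Define $F_k$ in the same way, with the term of $X_k$ removed from $g$. The bounds of Section 2.2 give the following, uniformly over $\Theta$:

- $F$ and $F_k$ are entire, and each of their derivatives is bounded on each horizontal strip;
- $F'$ and $F_k'$ are bounded away from zero on each bounded real interval;
- $F$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

The removed term is centered and independent of the others, so Taylor's formula gives
$$
\sup_{\mathbb R}|F'-F_k'|\le Cp_ku_k^2. \tag{1}
$$

For scalar $p$ and $q=1-p$, put
$$
\Psi_k(p,x)=q\{F_k(qx)-F_k(-px)\},\qquad \Psi(p,x)=q\{F(qx)-F(-px)\}+px^3 .
$$
Conditioning on $X_k$ shows that $\alpha_k=\Psi_k(p_k,u_k)$. Hence $c|u_k|\le|\alpha_k|\le|u_k|$ and $\sum_kp_k\alpha_k^2\le V$.

The cubic term in $\Psi$ ensures that its range contains $I$. Indeed, let $p\in[0,1/2]$. For $x\ge0$ we have $\Psi(p,x)\ge\min\{F(x/2)-K,x^3\}$, and for $x\le0$ we have $\Psi(p,x)\le\max\{F(x/2)-K,x^3\}$. So $\Psi(p,[-C,C])\supset I$ for some constant $C\ge B$, and $\partial_x\Psi\ge c$ on $[-C,C]$.

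Let $\Gamma(p,\cdot)$ be the inverse of $\Psi(p,\cdot)$ on $I$. By the holomorphic implicit function theorem, $\Gamma$ extends holomorphically to a complex neighbourhood of $[0,1/2]\times I$. The size of this neighbourhood and the bound on $\Gamma$ are uniform over $\Theta$. We choose $\rho$ so that the product of the filled ellipses lies in its interior. Since $\Gamma(p,0)=0$, the function $\Gamma(p,\alpha)/\alpha$ is holomorphic and bounded there too.

Put $\gamma_k=\Gamma(p_k,\alpha_k)$ and $r_k=u_k-\gamma_k$. By (1), $|\Psi(p_k,u_k)-\alpha_k|\le Cp_k|u_k|^3$, and therefore
$$
|r_k|\le Cp_k|\alpha_k|^3. \tag{2}
$$

We also need a moment inequality. Let $W=s+\sum_{k\le2N}c_k(X_k-p_k)$, where $|s|$, $\max_k|c_k|$ and $\mathrm{Var}\,W$ are bounded by constants. For every affine function $W'$ of $X$,
$$
\mathbb E[W^2W'^2]\le C\,\mathbb E W'^2. \tag{3}
$$
It suffices to treat centered $W$ and $W'$. Expanding and using $\mathbb E(X_k-p_k)^4\le p_kq_k$ then bounds the left side by $(\max_k c_k^2+3\,\mathrm{Var}\,W)\,\mathbb EW'^2$.

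### 8.2 Proof of Lemma 1

We may assume $\delta\le1$. We build effects $\bar u$ for the frequencies $p'$ which have nearly the true liability distribution and nearly the excess risks $\alpha'$.

Put $\gamma_k'=\Gamma(p_k',\alpha_k')$. In case (A), set $\bar u_k=\gamma_k'+r_k$ and $\bar a_k=a_k$. In case (B), set $\bar u_k=\gamma_k'$ and $\bar a_k=|\alpha_k'|$. Then $|\bar u_k|\le C\bar a_k$ and $\sum_kp_k'\bar a_k^2\le C$. We choose $C_1$ so that $(\bar u,t)\in\mathcal C$. Note also that
$$
|\gamma_k'-\gamma_k|\le C\big(|\alpha_k'-\alpha_k|+a_k|p_k'-p_k|\big). \tag{4}
$$

*Additive functionals.* Let $\zeta(p,x)=px^2H(p,x)$ with $H$ entire, and let $|H|_\infty$ be its supremum on a sufficiently large fixed bidisc. We claim that $\Delta_k=\zeta(p_k',\bar u_k)-\zeta(p_k,u_k)$ satisfies
$$
\max_k|\Delta_k|+\Big|\sum_k\Delta_k\Big|\le C\delta|H|_\infty . \tag{5}
$$
Normalize $|H|_\infty=1$ and put $\Delta_k^\circ=\zeta(p_k',\gamma_k')-\zeta(p_k,\gamma_k)$. The function $\zeta(p,\Gamma(p,\alpha))/(p\alpha^2)$ is holomorphic and bounded on the filled ellipses. Cauchy's formula writes $\sum_k\Delta_k^\circ$ as the integral of this function against $(S_{p',\alpha'}-S_{p,\alpha})/(2\pi i)^2$. Hence $|\sum_k\Delta_k^\circ|\le C\delta$.

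On the relevant real range,
$$|\partial_p\zeta|\le Cx^2,\qquad|\partial_x\zeta|\le Cp|x|,\qquad|\partial_p\partial_x\zeta|\le C|x|,\qquad|\partial_x^2\zeta|\le Cp.$$
In case (A), these bounds, (2) and (4) give $|\Delta_k|\le C\delta$ and
$$
|\Delta_k-\Delta_k^\circ|\le C|r_k|\big(a_k|p_k'-p_k|+p_k|\alpha_k'-\alpha_k|\big)\le C\delta p_ka_k^2 .
$$
In case (B), $|\Delta_k|\le C\delta$ and $|\Delta_k-\Delta_k^\circ|\le Cp_k|\alpha_kr_k|\le C\delta p_k\alpha_k^2$. Summing proves (5). The choice $H=2(1-p)$ yields
$$
|v(p',\bar u)-v|\le C\delta . \tag{6}
$$

*The liability distribution.* The characteristic function of $x(X-p)$ at $\omega$ is $1+px^2H_\omega(p,x)$, where
$$
H_\omega(p,x)=-\omega^2q\int_0^1(1-s)\big(qe^{i\omega sqx}+pe^{-i\omega spx}\big)ds,\qquad |H_\omega|_\infty\le C\omega^2e^{C|\omega|}. \tag{7}
$$
Let $\chi_k^s$, $s\in[0,1]$, interpolate linearly between the characteristic functions of $u_k(X_k-p_k)$ and $\bar u_k(X'_k-p'_k)$. Then $|\chi_k^s|\le1$ and $\sum_{k\le 2N}|1-\chi_k^s|\le C\omega^2$. With $\Delta_k$ associated with $H_\omega$,
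$$
\frac d{ds}\prod_k\chi_k^s=\Big(\sum_k\Delta_k\Big)\prod_j\chi_j^s+\sum_k\Delta_k(1-\chi_k^s)\prod_{j\ne k}\chi_j^s .
$$
Here the indices run over all $2N$ alleles, or over all but one. In either case, (5) bounds the right side by $C\delta\omega^2e^{C|\omega|}$.

Let $\bar F$ and $\bar F_k$ be the analogues of $F$ and $F_k$ for $(p',\bar u)$, with the same threshold $t$. The environment contributes a factor $e^{-\omega^2/2}$, so Fourier inversion gives
$$
|\bar F(0)-K|\le C\delta,\qquad\sup_k\sup_{\mathbb R}|\bar F_k'-F_k'|\le C\delta . \tag{8}
$$

*The excess risks.* By (8),
$$
\mathbb E[(X_k'-p_k')\Phi(g_{\bar u}-t)]=p_k'\{\Psi_k(p_k',\bar u_k)+O(\delta\bar a_k)\}.
$$
We show that $\Psi_k(p_k',\bar u_k)=\alpha_k'+O(\delta\bar a_k)$, recalling that $\alpha'_k=\Psi(p_k',\gamma_k')$.

In case (B), (1) bounds the difference by $C(p_k+p'_k)|\gamma_k'|\le C\delta\bar a_k$.

In case (A), the function $\Xi(p,x)=\Psi_k(p,x+r_k)-\Psi(p,x)$ vanishes at $(p_k,\gamma_k)$. On the segment from this point to $(p_k',\gamma_k')$, we have $|x|\le Ca_k$ and $p\le4p_k$. There (1) and (2) give $|\partial_x\Xi|\le Cp_ka_k^2$ and $|\partial_p\Xi|\le Ca_k^3$. By (4), $|\Xi(p_k',\gamma_k')|\le C\delta a_k$.

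Consequently, at the point $(\bar u,t)$,
$$
|\partial_{u'_k}\mathcal L|\le C\delta p_k'\bar a_k,\qquad|\partial_s\mathcal L|\le C\delta. \tag{9}
$$

*Convexity.* Put $W=g_{\bar u}-t$, $\hat W=g_{\hat u}-\hat s$ and $\varepsilon^2=\mathbb E(W-\hat W)^2$. The optimality of $(\hat u,\hat s)$ in $\mathcal C$, then (9) and the Cauchy–Schwarz inequality, give
$$
\mathbb E[(\Phi(W)-\Phi(\hat W))(W-\hat W)]\le\big\langle\nabla\mathcal L(\bar u,t),(\bar u-\hat u,t-\hat s)\big\rangle\le C\delta\varepsilon .
$$
For all real $x,y$ and all $R>0$,
$$(\Phi(x)-\Phi(y))(x-y)\ge\phi(R)(x-y)^2\{1-(x^2+y^2)/R^2\}.$$
Taking $R$ to be a large constant and using (3), the expectation above is at least $c\varepsilon^2$. So $\varepsilon\le C\delta$, and $|v(p',\hat u)-v(p',\bar u)|\le C\delta$. With (6), this proves the lemma. ∎

### 8.3 Proof of Lemma 2

Given the status $y$, the genotype law has density at most $1/K$ with respect to the population law. Also, $\mathrm{Var}(X_k\mid Y=y)\ge\pi_0^2p_kq_k$. For complex $c_k$, it follows that
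$$
\mathrm{Var}\Big(\sum_kc_kX_k\,\Big|\,Y=y\Big)\le\frac1K\sum_k|c_k|^2p_kq_k\le C\sum_k\mathrm{Var}(c_kX_k\mid Y=y).
$$
Reveal the individuals of the main sample one at a time. Given the earlier individuals, the martingale increment of $\hat Q_k$ is an affine function of the new individual's allele at locus $k$. Applying the inequality to each increment and summing proves the first statement.

For the second, Hoeffding's decomposition gives
$$
\mathrm{Var}(\hat Q_k)=\sum_{(r,s)\ne(0,0)}\frac{|\partial_1^r\partial_0^sQ_k(f_k)|^2}{r!\,s!}\,\frac{\{f_{1k}(1-f_{1k})\}^r\{f_{0k}(1-f_{0k})\}^s}{(m)_r(m)_s}.
$$
We have $f_{yk}\le Cp_k$ and $(m)_r\ge(m/2)^r$. The terms with $r+s=1$ give the first term of the bound. By Cauchy's estimates, those with $r+s=j\in[2,D]$ contribute at most
$$M^2\sigma^2j!\Big(\frac C{n\sigma}\Big)^j\le\frac{CM^2}{n^2}\Big(\frac{CD}{n\sigma}\Big)^{j-2}.$$
Summing over $j$ concludes the proof. ∎

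### 8.4 Proof of Lemma 3

Choose a small constant $\varrho\le1/4$ with two properties. First, on the bidisc of radius $8\varrho p_k$ about $f_k$, the function $G$ is holomorphic, $|G|\le Cp_k$, and $|\alpha(f)-\alpha_k|\le C|f-f_k|/p_k$. Second, every point within distance $\varrho$ of $I$ lies inside the Bernstein ellipse of parameter $\sqrt\rho$.

Let $E_n$ be the event that $|\tilde f_{yk}-f_{yk}|\le\varrho\max(p_k,\bar p/2)$ for all $y$ and $k$. For $C_0$ large, Bernstein's inequality gives $\mathbb P(E_n^c)\le4Nn^{-4}$. On $E_n$:

- if $k\in\mathcal A$, then $p_k\ge\bar p/2$ and $\tilde p_k/p_k\in[3/4,5/4]$;
- if $k\notin\mathcal A$, then $p_k<2\bar p$.

Thus $(p,\alpha)$ is feasible, and in case (iii) every $k$ belongs to $\mathcal A$.

*The maximum in $\mathcal D$.* Put $\varepsilon_k=|\tilde f_k-f_k|/p_k$. On $E_n$, the term of index $k\in\mathcal A$ is at most $Cp_k(|\alpha_k|\varepsilon_k+\varepsilon_k^2)$. When $np_k\ge1$, we have $\mathbb E\varepsilon_k^2\le C/(np_k)$ and $\mathbb E\varepsilon_k^4\le C/(np_k)^2$. Bounding the maximum by the Euclidean norm shows that its expectation on $E_n$ is at most $C(n^{-1/2}+\sqrt N/n)$.

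*The transform.* Fix a pilot in $E_n$. All the bounds below are uniform in $(z,w)$. We use that $|T_d(w)|\ge c\rho^d$. This implies that $|U_d(x)-1/(w-x)|\le C\rho^{-d}$ on $I$, and that $U_d$ is bounded within distance $\varrho$ of $I$.

Let $k\in\mathcal A$. The function $G$ is bounded by $Cp_k$ on the bidisc of radius $7\varrho p_k$ about $\tilde f_k$. On the bidisc of radius $\varrho p_k$ about $f_k$, it follows that
$$|Q_k-G|\le Cp_k(2/7)^{3\log n}\le Cp_kn^{-3}.$$
Since $|\nabla G(f_k)|\le C|\alpha_k|$, we obtain $|\nabla Q_k(f_k)|\le C(|\alpha_k|+n^{-3})$. Enlarge $C_0$ so that the last factor in Lemma 2, applied with $\sigma=p_k$, equals one. Then the bias of $\hat Q_k$ is $O(n^{-3})$ and its variance is at most $C(p_k\alpha_k^2/n+n^{-2})$.

Let $k\notin\mathcal A$, with known frequencies. If $np_k<\ell$, the error is at most $Cp_k$. Otherwise the bias is at most $Cp_k\alpha_k^2\rho^{-d}$. Lemma 2 applies with $\sigma=p_k$, $M=C$, $D=d+1$ and $|\nabla Q_k(f_k)|\le C|\alpha_k|$. The variance is therefore at most
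$$Cp_k\alpha_k^2/n+Cn^{-2}(1\vee Cd/\ell)^{2d}.$$

Let $k\notin\mathcal A$, with unknown frequencies. On $[0,2\bar p]$ we have $0\le\mathcal F\le1$ and $p\mathcal F(p)\le2\bar p/L^2$. Hence $x\in I$ at $f=f_k$, and the bias is at most
$$C\{p_k\alpha_k^2(\rho^{-d}+\bar p)+\bar p/L^2\}.$$
By Markov's inequality for polynomials, $\bar p(1-\mathcal F(p))/p$ is at most $CL^2$ on $[0,2\bar p]$. By Bernstein's growth inequality, it is at most $C^L$ for complex $|p|\le3\bar p$. Thus $|x|\le C^L$ and $|Q_k|\le C^{dL}\bar p$ on the bidisc of radius $\varrho\bar p$ about $f_k$. The degree of $Q_k$ is at most $2dL\le2c_0\log n$. For $c_0$ small enough, Lemma 2 with $\sigma=\bar p$ bounds the variance by $Cn^{-3/2}$.

Finally, sum the biases, and sum the variances using the first part of Lemma 2. Since $\sum_kp_k\alpha_k^2\le V$, integrating over $\mathcal E_1\times\mathcal E_2$ gives the three bounds. ∎

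### 8.5 Proof of Lemma 4

Call the finitely many functionals $\mathcal T_1,\dots,\mathcal T_D$. On measures with a given finite support, they are continuously differentiable functions of the weights. Let $\dot{\mathcal T}_j^\nu(x)$ be the derivative at $\nu$ with respect to the weight of the point $x$.

The derivatives of $\psi$, $e^{\sigma\psi}$ and $\tau(\sigma\nu)$ are respectively
$$
\delta_x-\delta_0,\qquad\sigma e^{\sigma\psi}*(\delta_x-\delta_0),\qquad\sigma\frac{F_1^\nu(x-\tau)-K}{(F_1^\nu)'(-\tau)},
$$
where $\tau=\tau(\sigma\nu)$. So $\dot{\mathcal T}_j^\nu$ is a finite linear combination of functions of the form
$$
x\mapsto\int\prod_i\Phi_{y_i}^{(r_i)}(a_ix+s_i)\,\varpi(ds),
$$
where $a_i\in\{0,1\}$ and $\varpi$ is a finite signed measure. These functions are analytic and bounded on $\mathbb R$. An identity on $[0,B]$ between $x^2$ and a linear combination of them would extend to $\mathbb R$, which is impossible. Hence $x^2$ is never in the span of $\dot{\mathcal T}_1^\nu,\dots,\dot{\mathcal T}_D^\nu$ on $[0,B]$.

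Choose $\nu^*\in\mathcal M$ for which this span has the largest dimension, say $r^*$. Choose a finite set $\mathcal X\subset[0,B]$, containing the support of $\nu^*$, on which these functions together with $x^2$ still have rank $r^*+1$. For nearby weights this rank remains at least $r^*+1$. We may thus perturb $\nu^*$ within $\mathcal M$ so that all its weights on $\mathcal X$ are positive.

Near this point, the Jacobian of $(\mathcal T_1,\dots,\mathcal T_D)$ has rank at most $r^*$ by maximality. Adding the row $(x^2)_{x\in\mathcal X}$ gives rank at least $r^*+1$. So the Jacobian has constant rank $r^*$, and this row is not in its row space.

By the constant rank theorem, the level set through $\nu^*$ is locally a manifold whose tangent space is the kernel of the Jacobian. The linear form $\nu\mapsto\int x^2d\nu$ does not vanish on this kernel. It is therefore not constant on the level set. ∎

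### 8.6 Proof of Lemma 5

Here constants may depend on $\epsilon$, $\nu_0$ and $\nu_1$. We write $\psi_h=\nu_h-|\nu_h|\delta_0$, and we ignore the variants of index greater than $M$. The orders of all the expansions below depend only on $\epsilon$, and this determines $J$.

*A common threshold.* Write $Y=\mathbf 1\{\sum_ku_kA_k+e>\tau_u\}$, where $\tau_u$ gives prevalence $K$. We first replace $\tau_u$ by the deterministic value $\tau_n=\tau(\mu\theta\nu_0)$. For $h=0,1$,
$$
\int\Phi(x-\tau_n)\,e^{\mu\theta\psi_h}(dx)=K+O(n^{-2}). \tag{10}
$$
In case (i), this holds because $\tau(\nu_0)=\tau(\nu_1)$. In case (ii), $\tau_n=t_0+O(\mu)$ and $\mu\asymp n^{-2\epsilon}$. We expand in powers of $\mu$ and $\tau_n-t_0$ until the remainder is $O(n^{-2})$. The coefficients are multiples of functionals $\mathcal T_{a,y,r}$ with $m=1$, which agree for $h=0$ and $h=1$.

Let $K_u=\mathbb P(\sum_ku_kA_k+e>\tau_n\mid u)$. Under $\Pi_{\nu_h}$, the law of each $u_kA_k$ is within $O(\theta p^2)$ of $e^{2p\theta\psi_h}$ in total variation. Since $M\theta p^2=O(p)$, (10) gives $\mathbb EK_u=K+O(p+n^{-2})$.

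Resampling one effect changes $K_u$ by $O(p)$, and leaves it unchanged with probability $1-O(\theta)$. The Efron–Stein inequality gives $\mathrm{Var}\,K_u=O(M\theta p^2)=O(p)$. Hence $K_u-K=o_P(n^{-1/2})$. The lower bound on $F'$ from Section 8.1 then yields $\tau_u-\tau_n=o_P(n^{-1/2})$.

Changing the threshold amounts to shifting $e$. By Pinsker's inequality, it changes the law of the sample by at most $\sqrt{n'}|\tau_u-\tau_n|$ in total variation. We may therefore use $\tau_n$ under both priors.

*The genotype graph.* The genotypes of the random sample have the same law under both priors. Join each individual to the variants that they carry. In both cases $np(1\vee\mu)=O(n^{-\epsilon})$, so $n'Mp^2\to0$. Fix an integer $m_0>1/\epsilon$. With probability tending to one, the following three properties hold.

(a) No genotype equals $2$, and the graph is a forest. Indeed, the expected number of homozygotes is $n'Mp^2$, and the expected number of cycles is at most $\sum_{j\ge2}(4n'Mp^2)^j$.

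(b) Each component contains at most $m_0$ individuals, and hence fewer than $m_0$ variants with several carriers. Otherwise, there would be a subtree with $m_0+1$ individuals and $s\le m_0$ variants. The expected number of such subtrees is
$$O(n^{m_0+1}M^sp^{m_0+s})=O\big(n\{np(1\vee\mu)\}^{m_0}\big)=o(1).$$

(c) Let $N_i$ be the number of variants carried only by individual $i$. In case (i), $|N_i-\mu|\le\mu^{3/4}$ for all $i$, by Bernstein's inequality and (b). In case (ii), $N_i\le m_0$ for all $i$, because $n\mu^{m_0+1}\to0$.

*The likelihood of a component.* Fix genotypes with these properties. The statuses in distinct components are independent. Consider a component with $m$ individuals, and with $s$ shared variants whose incidence matrix is $a$. Under $\Pi_{\nu_h}$, the probability of the statuses $y$ is
$$
\int\prod_{i\le m}\Big[\int\Phi_{y_i}\Big(\sum_{j\le s}a_{ij}x_j+x'-\tau_n\Big)(\delta_0+\theta\psi_h)^{*N_i}(dx')\Big](\delta_0+\theta\psi_h)^{\otimes s}(dx). \tag{11}
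$$

We claim that, up to an error $O(n^{-2})$ in total variation,
$$
(\delta_0+\theta\psi_h)^{*N_i}=e^{\sigma\psi_h}*\sum_{j\le j_0}c_{ij}\psi_h^{*j}, \tag{12}
$$
where $j_0$ depends only on $\epsilon$, and the $c_{ij}$ are bounded and do not depend on $h$.

In case (ii), this is the binomial formula. In case (i), let the $c_{ij}$ be the Taylor coefficients of $e^{-z}(1+z/\mu)^{N_i}$. By (c), this function is bounded on $|z|=\mu^{1/4}$, so $|c_{ij}|\le C\mu^{-j/4}$. Since $\psi_h$ has norm at most $2$ and $\mu\asymp n^\epsilon$, the series can be truncated at a fixed order.

Insert (12) into (11) and expand the products. A factor $\psi_h^{*j}$ for individual $i$ amounts to adding $j$ columns to $a$, each with a single $1$ in row $i$. In case (i), $\tau_n=\tau(\nu_h)$. In case (ii), we also expand in $\tau_n-t_0=O(n^{-2\epsilon})$ to a fixed order.

Up to $O(n^{-2})$, (11) is then a linear combination of the $\mathcal T_{a',y,r}(\nu_h)$ with indices at most $J$, and its coefficients do not depend on $h$. By Lemma 4, the two values of (11) differ by $O(n^{-2})$.

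There are at most $n'$ components, each with at most $2^{m_0}$ possible vectors of statuses. The two conditional laws are thus at total variation distance $O(1/n)$. ∎

### 8.7 Proof of Theorem 3

Let $\mathcal K$ be the set of pairs $(b,\kappa)$, where $b\in[b_0,b_1]$ and $\kappa$ is a nonnegative measure on $[-B,B]$ of mass at most $V$. It is compact for the weak topology. Let $g_\kappa$ be infinitely divisible, with
$$
\log\mathbb Ee^{i\omega g_\kappa}=\int\frac{e^{i\omega x}-1-i\omega x}{x^2}\,\kappa(dx).
$$
Choose $t$ so that $\mathbb P(g_\kappa+b\xi+e>t)=K$. Put $\pi(s)=\mathbb P(g_\kappa+bs+e>t)$ and $\bar\pi(y)=\mathbb E\,\pi(\xi+y)$, and define
$$
G_{b,\kappa}(s)=\frac1K\int_{-\infty}^s\pi\phi,\qquad\Lambda_{b,\kappa}=\int\Big(\frac{\bar\pi(x/b)-K}{x}\Big)^2\kappa(dx).
$$
The integrands are extended by continuity at $0$. By Fourier inversion, $(b,\kappa)\mapsto(G_{b,\kappa},\Lambda_{b,\kappa})$ is continuous, with the uniform norm on the first coordinate.

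This map is also injective. Indeed, $G_{b,\kappa}$ determines $\pi$ and $\bar\pi$, and hence the law of $(g_\kappa+e-t)/b$. By uniqueness in Kolmogorov's representation of infinitely divisible laws, it determines
$$\bar\kappa=b^{-2}(\kappa_b+\delta_0),$$
where $\kappa_b$ is the image of $\kappa$ under $x\mapsto x/b$. Now
$$
\Lambda_{b,\kappa}=\int\Big(\frac{\bar\pi(y)-K}{y}\Big)^2\bar\kappa(dy)-\frac{\bar\pi'(0)^2}{b^2},\qquad\bar\pi'(0)>0 .
$$
This identifies $b$, and then $\kappa$. By compactness, the inverse map is uniformly continuous.

For the true model, take $\kappa=\sum_k2p_kq_ku_k^2\delta_{u_k}$, whose mass is $v$. Note that $p_k|u_k|\le\sqrt{w_n}$. By (7),
$$
H_\omega(p_k,u_k)=q_k\frac{e^{i\omega u_k}-1-i\omega u_k}{u_k^2}+O(|\omega|^3\sqrt{w_n}).
$$
Moreover, $|e^\zeta-1-\zeta|\le|\zeta|^2$ when $\mathrm{Re}\,\zeta\le0$. The characteristic functions of $g$ and $g_\kappa$ therefore differ by $O(|\omega|^3\sqrt{w_n}+\omega^4w_n)$. By Fourier inversion, the two thresholds, the two risk functions and their derivatives differ by $o(1)$, uniformly.

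With $b\xi$ included in $F$ and $F_k$, we also have
$$\frac{\alpha_k}{q_k}=u_k\int_0^1F_k'((s-p_k)u_k)\,ds.$$
Together with (1), this gives $\Lambda=\Lambda_{b,\kappa}+o(1)$. Likewise, the distribution function of $\xi$ among cases is $G_{b,\kappa}+o(1)$.

The empirical distribution function $\hat G$ of $\xi$ among cases is uniformly consistent. So is the estimator $\hat\Lambda$ of Proposition 1(i), whose proof is unchanged by the covariate. Let $(\hat b,\hat\kappa)$ minimize $\sup|G_{b,\kappa}-\hat G|+|\Lambda_{b,\kappa}-\hat\Lambda|$ over $\mathcal K$. Uniform continuity of the inverse shows that $|\hat\kappa|/(1+\hat b^2+|\hat\kappa|)$ is uniformly consistent for $\eta^\star$. Since it is bounded, its risk tends to zero. ∎

## Appendix: Proof of Proposition 1

Let $D_1,\dots,D_m$ be independent and identically distributed vectors in $\mathbb R^N$, with $\mathbb E[D_1D_1^\top]\preceq C\,\mathrm{Id}$. The statistic $\sum_{i\ne j}\langle D_i,D_j\rangle/(m(m-1))$ has mean $|\mathbb ED_1|^2$. By Hoeffding's decomposition, its variance is at most $C(1/m+N/m^2)$.

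For (i), let $D_i$ be $K(1-K)$ times the difference between the vectors $Z$ of the $i$th case and the $i$th control. Then $|\mathbb ED_1|^2=\Lambda$. The matrix bound holds because both genotype laws have density at most $1/K$ with respect to the population law.

For (ii), take $D_i=l_iZ_i$. Then $|\mathbb ED_1|^2=v$, and the matrix bound follows from (3). Inequality (3) also gives $\mathbb El^4\le C$, so $n^{-1}\sum_il_i^2=1+v+O_P(n^{-1/2})$. The ratio of the two statistics does not depend on the scale of $l$, and it estimates $\eta^\star$ at the stated rate. ∎
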